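# How Accurate Can Pairwise Comparisons Be? Sharp Minimax Bounds over All Noise Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pairwise comparisons are widely used to assign numerical scores to items. For a fixed, strongly log-concave noise model, Shah et al. (2015) showed that $n$ comparisons among $d$ items give squared error of order $d^2/n$ on the best comparison graphs. We determine how far this rate can be lowered by any choice of noise distribution, graph and estimator. With $D=\min\{d,n/d\}$, the largest possible improvement is a factor of order $\sqrt D$, so the limit for $n\ge d^2$ is $d^{3/2}/n$. A crowd of Thurstone workers with mixed noise levels attains this limit. The best log-concave model gains only $\log D$, and the best single Thurstone model only $\sqrt{\log D}$. With adaptively chosen pairs and $n\ge d^{1+\epsilon}$, the three factors become $d$, $\log^2 d$ and $\log d$. All six rates are sharp up to constants. Stars, bipartite graphs and bounded-degree expanders admit no improvement under any noise distribution.

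## 1 Introduction

Human judgments are often collected by asking which of two items is better. This format is used to evaluate search results, to grade coursework and to build leaderboards for language models. The analyst usually wants a numerical score for each item. The standard approach assumes that item $i$ beats item $j$ with probability $F(w_i^*-w_j^*)$, where $w^*\in\mathbb R^d$ holds the scores and the *link* $F$ describes the noise in the judgments.

Shah, Balakrishnan, Bradley, Parekh, Ramchandran and Wainwright (2015) analyzed this problem for strongly log-concave links, which include the Thurstone and Bradley–Terry–Luce (BTL) models. They proved that the best comparison graphs have squared error of order $d^2/n$. Numeric ratings have the same order of error, so they proposed choosing between the two formats by their noise levels. In their experiments, comparisons were usually the less noisy format.

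How much can better noise help? Ratings become arbitrarily accurate as their noise vanishes. Comparisons do not: a perfect judge reveals only the order of the items, and the distances between them must be learned from mistakes. The bounds of Shah et al. do not locate the resulting limit, because the gap between them grows at least exponentially as the noise shrinks. In this paper we find the limit by minimizing the minimax risk jointly over the link and the design.

### 1.1 Some past work

Negahban et al. (2017) and Hajek et al. (2014) obtained minimax bounds for the BTL and Plackett–Luce models. The dependence on the graph has since been refined through effective resistance (Hendrickx et al., 2019; Lee and Courtade, 2021; Chen, 2023), and general graphs are treated in the recent work of Han et al. (2026) and Yang and Ma (2026). Vojnovic and Yun (2016) study how the error of maximum likelihood varies with the noise law. Alovisetti et al. (2026) study ranking under log-concave noise, and Jin et al. (2020) fit Thurstone models with worker-specific noise levels. These works take the noise as given. We know of no earlier bound that is sharp over all links, and of no link previously shown to improve on the order $d^2/n$ by a power of $d$.

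That noise can help one-bit measurements is well known in signal processing (Papadopoulos et al., 2001) and in matrix completion (Davenport et al., 2014). The closest precedent for our question is Chen and Varshney (2010), who find the best one-bit channel for estimating a single bounded parameter. That limit reflects the finite length of the Bernoulli family under the arcsine transformation, and our lower bounds start from the same fact. With many items, each item also serves as an unknown threshold for the others, and the best link then depends on the dimension.

Our estimators borrow two ideas. Chen et al. (2022) divide players into leagues of similar strength and fit each league locally. Chen (2023) joins estimates from overlapping subgraphs by least squares.

### 1.2 Our contributions

Let the scores be bounded by $B$, and put $D=\min\{d,n/d\}$. We address four questions.

- How small can the minimax risk be made?
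  - It is of order $B^2d^2/n$ divided by the entry in the table below. The first column holds for all $d\ge2$ and $n\ge 2d$, and the second for $n\ge d^{1+\epsilon}$. Our main result is the last row.

| Class of links | Fixed design | Adaptive design |
|---|---|---|
| Thurstone, any noise level | $\sqrt{\log D}$ | $\log d$ |
| All log-concave links | $\log D$ | $\log^2 d$ |
| All links | $\sqrt D$ | $d$ |

- What kind of noise is best?
  - In a fixed design, an equal mixture of very accurate and very inaccurate workers is optimal. It beats every homogeneous Thurstone crowd by a factor of at least order $\sqrt{D/\log D}$, even though the workers are anonymous.
- Which comparison graphs can benefit?
  - The gain is at most of the order of the chromatic number. Among the standard graphs that Shah et al. show to be optimal, only the complete graph remains so.
- Can the choice between ratings and comparisons be made without knowing $n$ and $d$?
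  - In general it cannot. For one fixed link, comparisons overtake ratings of any fixed precision as $D$ grows.

**Notation:** We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$, and $a\asymp b$ if also $b\lesssim a$. The positive constants $c,C$ may change between lines. For a vector $v$, the symbol $v_S$ denotes its restriction to $S$, and $\bar v$ denotes the mean of its entries.

## 2 Problem formulation

### 2.1 Generative models

The score vector belongs to
$$\mathcal W_B=\{w\in\mathbb R^d:\ \|w\|_\infty\le B,\ \langle 1,w\rangle=0\}.$$
A *link* is any nondecreasing function $F:\mathbb R\to[0,1]$ with $F(-t)=1-F(t)$. No smoothness is required. In each comparison of $i$ with $j$, item $i$ wins with probability $F(w_i^*-w_j^*)$, independently of the past. As in Shah et al., the link is known. We absorb their noise level $\sigma$ into $F$, so the Thurstone links are $\Phi(t/\sigma)$ and the BTL links are $(1+e^{-t/\sigma})^{-1}$.

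A link is *log-concave* if $\log F$ is concave on $[-2B,2B]$. This class contains the pairwise models of Shah et al. at every noise level. We call
$$p=F(-B/2)\le 1/2$$
the *upset probability* of the link.

### 2.2 Fixed and adaptive designs

A *fixed design* compares the pair $\{i,j\}$ a prescribed number $k_{ij}$ of times, with $\sum_{i<j}k_{ij}\le n$. We set $k_{ii}=0$ and $k_i=\sum_jk_{ij}$. The pairs with $k_{ij}>0$ form the comparison graph. Define
$$\mathfrak M(F)=\inf_{\text{fixed designs}}\ \inf_{\widehat w}\ \sup_{w^*\in\mathcal W_B}\mathbb E\|\widehat w-w^*\|_2^2 .$$
An *adaptive design* chooses each of at most $n$ pairs after seeing the earlier outcomes. We write $\mathfrak M^{\rm ad}(F)$ for the corresponding risk.

Throughout, $d\ge2$ and $n\ge2d$, so that $D\ge2$. Up to a constant, $D$ is the largest average degree that a comparison graph can have.

## 3 Bounds on the minimax risk

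### 3.1 Minimax rates over all links

**Theorem 1 (Best possible rate in a fixed design).**

*(a) Every link satisfies*
$$\mathfrak M(F)\ \ge\ \frac{cB^2d^2}{n\sqrt{1+pD}}\ \ge\ \frac{cB^2d^2}{n\sqrt D}. \tag{1}$$

*(b) The link*
$$F_D(t)=\frac12+\frac1{2\pi}\Big(\arctan\frac tB+\arctan\frac{\sqrt D\,t}{B}\Big)$$
*satisfies $\mathfrak M(F_D)\lesssim B^2d^2/(n\sqrt D)$.*

*(c) The link*
$$F_\infty(t)=\frac12+\frac1\pi\sum_{j\ge0}\frac{\arctan(2^jt/B)}{(j+1)(j+2)},$$
*which depends on neither $n$ nor $d$, satisfies $\mathfrak M(F_\infty)\lesssim B^2d^2(\log D)^5/(n\sqrt D)$.*

The proof is in Appendix A. Parts (a) and (b) together give
$$\inf_F\mathfrak M(F)\ \asymp\ B^2\max\Big\{\frac{d^{5/2}}{n^{3/2}},\ \frac{d^{3/2}}{n}\Big\}.$$

To see where the exponent comes from, take $B=1$ and compare every pair once. Cut the score range into about $\sqrt d$ cells of width $d^{-1/2}$. The steep part of $F_D$ determines the relative scores within a cell with total squared error of order $1/d$. The shallow part determines the offset of the cell at the same cost. Summing over cells gives $d^{-1/2}$.

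For the converse, give most items the same score and scatter the other $\sqrt d$. A link cannot be steep everywhere, so the large cluster supplies information of order $d$ about a typical scattered item. The other scattered items are too few to supply more.

The link $F_D$ describes a crowd. A Cauchy variable of scale $h$ has the law of $hZ/|Z'|$, with $Z,Z'$ independent standard Gaussians. Hence $F_D$ arises when each comparison is made by a fresh Thurstone worker whose noise level is $B/|Z'|$ or $B/(\sqrt D|Z'|)$, with equal probability. Frequent gross mistakes are necessary: by (1), a link can attain the optimal rate only if its upset probability stays bounded away from zero as $D$ grows.

### 3.2 Minimax rates over log-concave links

A log-concave link that is steep at the origin has a very small upset probability. This rules out a polynomial gain.

**Theorem 2 (Best possible rates under log-concavity).**

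*(a) Every log-concave link satisfies $\mathfrak M(F)\gtrsim B^2d^2/(n\log D)$. Every Thurstone link satisfies $\mathfrak M(F)\gtrsim B^2d^2/(n\sqrt{\log D})$.*

*(b) Up to constants, the first bound is attained by a BTL link with $\sigma\asymp B/\log D$, and the second by a Thurstone link with $\sigma\asymp B/\sqrt{\log D}$.*

The proof is in Appendix B. In particular, a suitably tuned BTL model is optimal among all log-concave models, and no Thurstone model is.

### 3.3 Extension to adaptive designs

Shah et al. propose adaptive data collection as a direction for further study. The next theorem gives its limits.

**Theorem 3 (Best possible rates in an adaptive design).**

*(a) We have*
$$\mathfrak M^{\rm ad}(F)\ \gtrsim\ \begin{cases}B^2d/n&\text{for every link,}\\ B^2d^2/(n\log^2d)&\text{for every log-concave link,}\\ B^2d^2/(n\log d)&\text{for every Thurstone link.}\end{cases}$$

*(b) Let $\epsilon\in(0,1]$ and $n\ge d^{1+\epsilon}$. Each bound is attained within its class, up to a factor depending only on $\epsilon$. The first is attained by a link that depends only on $\epsilon$ and $B$.*

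The proof is in Appendix C. At the rate $B^2d/n$, the average item is estimated as accurately as if it had received all $n$ comparisons. For $n\ge d^2$, adaptivity squares the best gain in each of the three classes.

## 4 Role of graph topology

Theorem 1(a) follows from a bound for individual designs, which is proved in Appendix A.1.

**Proposition 4.** *For every link, every fixed design and every set $S$ of items,*
$$\inf_{\widehat w}\sup_{w^*\in\mathcal W_B}\mathbb E\|\widehat w-w^*\|_2^2\ \ge\ cB^2\sum_{i\in S}\frac1{(1+T_i)^2},\qquad\text{where } T_i=\sqrt{pk_i}+\sum_{j\in S}\sqrt{k_{ij}} .$$

Suppose that the comparison graph has a proper coloring with $\chi$ colors. Apply the proposition to each color class, average, and use Jensen's inequality. The risk is then at least
$$\frac{cB^2}{\chi}\sum_{i=1}^d\frac1{(1+\sqrt{k_i})^2}\ \gtrsim\ \frac{B^2d^2}{\chi n}.$$
We now compare some standard topologies.

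- **Star, complete bipartite, lattice and hypercube.** Here $\chi=2$, so no link improves on $B^2d^2/n$.
- **Constant-degree expander.** The chromatic number is bounded, and the same conclusion holds.
- **Complete graph.** For $n\ge3d^2$, it attains the optimal rate $B^2d^{3/2}/n$ under $F_D$ (Appendix A.2).
- **Expander of cliques.** Replace each vertex of an expander by a block of order $D$ items, and compare all pairs within a block or in adjacent blocks. This design attains the optimal rate whenever $n/d$ exceeds a universal constant (Lemma 8).

Under the scaling of Shah et al., the nonzero Laplacian eigenvalues are $2/(d-1)$ for the complete graph, and $2/d$ or $4/d$ for the balanced complete bipartite graph. Under $F_D$ with $n\ge 3d^2$, the two risks nevertheless differ by a factor of at least order $\sqrt d$.

## 5 Cardinal versus ordinal measurements

Suppose that each item is rated $n/d$ times, with Gaussian noise of standard deviation $\sigma_c\le B$. This is a bounded normal means problem, and its minimax risk is of order $\sigma_c^2d^2/n$. Theorem 1 therefore locates the boundary between the two formats in a fixed design.

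- If $\sigma_c\le cBD^{-1/4}$, ratings are better than comparisons under every link, graph and estimator.
- If $\sigma_c\ge CBD^{-1/4}$, comparisons under $F_D$ are better than ratings.

By Theorem 2, the boundary moves to $B(\log D)^{-1/2}$ for log-concave links and to $B(\log D)^{-1/4}$ for Thurstone links.

The dependence on problem size persists when both noise models are held fixed. Fix $\sigma_c$ to be a small multiple of $B$, and use the link $F_\infty$. Ratings are better for small $D$. As $D\to\infty$, comparisons become better by a factor of $D^{1/2-o(1)}$. Thus the size-independent decision rule of Shah et al. does not extend to general links.

## 6 Conclusions

We have determined, up to constants, the smallest risk that pairwise comparisons can achieve under any known noise distribution. The rate $d^2/n$ can be improved by a factor of $\sqrt{\min\{d,n/d\}}$ in a fixed design and by a factor of $d$ in an adaptive one, and by no more. Within the log-concave class, only logarithmic improvements are possible. We have not optimized the constants, and our adaptive upper bounds do not cover $n=d^{1+o(1)}$. The analogous limit for choices among more than two items also remains open.

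## Appendix A. Proof of Theorem 1

In all appendices we rescale so that $B=1$.

### A.1 Lower bound

We begin with tools that are used in all three lower bounds. If the data have laws $P,P'$ under parameters $\theta,\theta'$, then every estimator satisfies the two-point inequality
$$\mathbb E_P\|\widehat\theta-\theta\|_2^2+\mathbb E_{P'}\|\widehat\theta-\theta'\|_2^2\ \ge\ \tfrac12\|\theta-\theta'\|_2^2\,\big(1-\mathrm{TV}(P,P')\big). \tag{2}$$

Let $v$ have independent coordinates in $[0,1]$, and put $w^*=v-\bar v1\in\mathcal W_1$. Let $\mathcal B_i$ be the Bayes risk for estimating $v_i$ from the data and the other coordinates $v_{-i}$. Given $v_{-i}$, the score $w_i^*$ is affine in $v_i$ with slope $1-1/d\ge\frac12$. Hence
$$\sup_{w^*}\mathbb E\|\widehat w-w^*\|_2^2\ \ge\ \frac14\sum_i\mathcal B_i. \tag{3}$$

Put $\phi=\arcsin\sqrt F$, a nondecreasing function with values in $[0,\pi/2]$. For $\delta>0$, put $g(t)=\phi(t+\delta)-\phi(t)$. A chord is no longer than its arc, so the Hellinger distance $\|\sqrt P-\sqrt{P'}\|_2$ between the Bernoulli laws with means $F(t)$ and $F(t+\delta)$ is at most $g(t)$. Hellinger distance dominates total variation, and its square is subadditive over independent observations. In a fixed design, moving $v_i$ from $x$ to $x+\delta$ therefore changes the law of the data, in total variation, by at most
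$$H_i(x)=\Big(\sum_jk_{ij}\,g(x-v_j)^2\Big)^{1/2}.$$

Suppose that $v_i$ is uniform on an interval of length at least $2\delta$. Let $\bar H_i$ be the average of $H_i(x)$ over $v_{-i}$ and over $x$ in the left half of that interval. Integrating (2) over these $x$ gives
$$\mathcal B_i\ \ge\ \frac{\delta^2}8\,(1-\bar H_i). \tag{4}$$

**Proof of Proposition 4.** Let $v_j$ be uniform on $[\frac12,1]$ for $j\in S$, and let $v_j=0$ otherwise. For $i\in S$,
$$H_i(x)\le\sqrt{k_i}\,g(x)+\sum_{j\in S}\sqrt{k_{ij}}\,g(x-v_j).$$
Since $\phi$ is monotone,
$$\int_{\mathbb R}g\le\frac{\pi\delta}2,\qquad\int_{1/2}^\infty g\le\delta\Big(\frac\pi2-\phi(\tfrac12)\Big)=\delta\arcsin\sqrt p\le\frac{\pi\delta}2\sqrt p .$$
Averaging over $x\in[\frac12,\frac34]$ gives $\bar H_i\le2\pi\delta T_i$. Apply (4) with $\delta=1/(4\pi(1+T_i))$, and then apply (3). ∎

**Proof of Theorem 1(a).** Put $p_+=\max\{p,1/D\}$. Include each item in $S$ independently with probability $\eta=\sqrt{p_+/D}$. At most $\min\{d^2,2n\}\le2dD$ ordered pairs have $k_{ij}>0$. By the Cauchy–Schwarz inequality,
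$$\frac1d\sum_i\sqrt{k_i}\le\sqrt{2n/d},\qquad\frac1d\sum_{i,j}\sqrt{k_{ij}}\le2\sqrt{Dn/d}.$$
Since $p_+n/d\ge1$, it follows that $1+\frac1d\sum_i\mathbb ET_i\le5\sqrt{p_+n/d}$. The variable $T_i$ is independent of the event $\{i\in S\}$. Jensen's inequality thus gives
$$\mathbb E\sum_{i\in S}\frac1{(1+T_i)^2}\ \ge\ \frac{\eta d}{25\,p_+n/d}=\frac{d^2}{25\,n\sqrt{p_+D}} .$$
Now use Proposition 4 and the inequalities $p_+D\le1+pD\le D$. ∎

### A.2 Upper bound

For the rest of this appendix, $F$ has an even density $f$ that is positive and nonincreasing on $(0,\infty)$. We first consider $m\ge2$ items whose score vector $w$ lies in the convex set
$$\mathcal W'=\{w\in\mathbb R^m:\ \bar w=0,\ \max_iw_i-\min_iw_i\le2\}.$$
A *round* consists of $k$ fresh comparisons of every pair. We write $y_{ij}$ for the fraction of them that $i$ wins against $j$. The *diameter* of a set of items is the largest difference between their true scores.

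We use four lemmas. The first estimates relative scores within a set of small diameter.

**Lemma 5 (Local fit).** *Given a set $S$ of $s$ items and a number $\ell>0$, one can compute a vector $u\in[-\ell,\ell]^S$ from one round with the following property. If $S$ has diameter at most $\ell$, then $e=u-(w_S-\bar w_S1)$ satisfies*
$$\mathbb E\|e\|_2^2\le\frac1{4kf(\ell)^2},\qquad\mathbb P(\|e\|_\infty>t)\le2s\exp\big(-2ksf(\ell)^2t^2\big).$$

The second finds about $\sqrt m$ groups and the relative scores inside them. This is the delicate step. The groups must be as narrow as the typical error of a preliminary estimate, so a union bound over items would lose logarithmic factors.

**Lemma 6 (Grouping).** *Let $h=m^{-1/2}$ and $a\in(0,1]$. Suppose that $f(2)\ge a$, and that $f(rh)\ge a/(hr^2)$ for all $r\ge1$. From four rounds one can compute a vector $u$ and a subspace $V$ containing $1$ such that*
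$$\dim V\le C/h,\qquad\mathbb E\,\mathrm{dist}(w,u+V)^2\le Ch/k,$$
*where $C$ depends only on $a$.*

The third estimates the offsets of the groups.

**Lemma 7 (Alignment).** *Let $\rho\in(0,1]$ and $A\ge1$ satisfy $f(t)\le Af(t+4\rho)$ for all $t\in[\rho,2]$. Given a vector $u$ and a subspace $V$ containing $1$, one can compute from two rounds an estimate with*
$$\mathbb E\|\widehat w-w\|_2^2\lesssim A^2\Big\{\mathrm{dist}(w,u+V)^2+\frac{\dim V}{kmf(2)^2}+\frac1{kf(8\rho)^2}+m^2e^{-2kmf(2)^2\rho^2}\Big\}.$$

The fourth passes from complete graphs to an arbitrary budget.

**Lemma 8 (Expander of cliques).** *There is a universal constant $C_0$ with the following property. Suppose that $n\ge C_0d$. Suppose also that, for every $k\ge1$ and every $m\ge2$ in $[D/C_0,2D]$, six rounds give risk at most $\gamma/k$ over $\mathcal W'$. Then $\mathfrak M(F)\lesssim\gamma d^2/n$.*

We first deduce the theorem from these lemmas. If $n<C_0d$, then $D$ is bounded and the zero estimator has risk at most $d\lesssim d^2/n$. We may therefore assume that $n\ge C_0d$ and $m\asymp D$. Every mixture of centered Cauchy densities satisfies $f(t)\le25f(5t)$, so Lemma 7 applies to $F_D$ and $F_\infty$ with $A=25$ and any $\rho$.

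**Proof of Theorem 1(b).** Since $h=m^{-1/2}\asymp D^{-1/2}$, the density of $F_D$ satisfies the hypotheses of Lemma 6 with a universal $a$. Apply Lemma 6, and then apply Lemma 7 to two further rounds with $\rho=h^{3/4}$. We have $f(8\rho)\gtrsim h^{-1/2}$ and $\dim V/m\lesssim h$. Therefore
$$\mathbb E\|\widehat w-w\|_2^2\ \lesssim\ \frac hk+m^2e^{-ckm^{1/4}}\ \lesssim\ \frac1{k\sqrt D}.$$
Lemma 8 completes the proof. When $n\ge3d^2$, we may instead use the complete graph directly, with $m=d$ and $k=\lfloor n/(3d^2)\rfloor$. ∎

**Proof of Theorem 1(c).** We first record a bound based on a simpler grouping. Let $\rho$ and $A$ be as in Lemma 7, and let $h$ be any number in $[\rho,1]$.

Apply Lemma 5 to all items with $\ell=2$. Group the items by cutting the range $[-2,2]$ of the output into $O(1/h)$ cells of length $h$. Except with probability $2m\exp(-2kmf(2)^2\rho^2)$, all groups have diameter at most $3h$. Using a second round, apply Lemma 5 to each group with $\ell=3h$. Let $u$ collect the outputs, and let $V$ consist of the vectors that are constant on each group. On the exceptional event we still have $\mathrm{dist}(w,u+V)^2\lesssim m$. Lemma 7 now gives
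$$\mathbb E\|\widehat w-w\|_2^2\lesssim A^2\Big\{\frac1{khf(8h)^2}+\frac1{khmf(2)^2}+m^2e^{-2kmf(2)^2\rho^2}\Big\}. \tag{5}$$

For $F_\infty$, take $\rho=h=(\log D)/\sqrt D$. The term $j=0$ of the series gives $f(2)\gtrsim1$. The term with $2^{-j}\in(h/2,h]$ gives $f(8h)\gtrsim1/(h\log^2D)$. The right side of (5) is thus $O\big((\log D)^5/(k\sqrt D)\big)$, and Lemma 8 applies. ∎

### A.3 Proof of Lemma 5

Put $b=f(\ell)$. Let $G$ equal $F$ on $[-\ell,\ell]$, and continue it linearly with slope $b$ outside that interval. The equations
$$\sum_{j\in S\setminus\{i\}}\big(G(u_i-u_j)-y_{ij}\big)=0\quad(i\in S),\qquad\bar u=0,$$
have a unique solution. Indeed, they are the stationarity conditions of $\sum_{i<j}\int_0^{u_i-u_j}(G(t)-y_{ij})\,dt$, which is strongly convex on centered vectors.

Suppose that $S$ has diameter at most $\ell$. The error $e$ of this solution is centered and satisfies
$$\sum_{j\ne i}c_{ij}(e_i-e_j)=\zeta_i,\qquad\text{where }\zeta_i=\sum_{j\ne i}\big(y_{ij}-F(w_i-w_j)\big),$$
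and the $c_{ij}=c_{ji}\ge b$ are secant slopes of $G$. Multiplying by $e_i$ and summing gives $bs\|e\|_2\le\|\zeta\|_2$. Evaluating at the largest and smallest coordinates of $e$ gives $bs\|e\|_\infty\le\|\zeta\|_\infty$.

The two claims follow from $\mathbb E\zeta_i^2\le s/(4k)$ and from Hoeffding's inequality $\mathbb P(|\zeta_i|>x)\le2e^{-2kx^2/s}$. Finally, clip $u$ to $[-\ell,\ell]^S$, which increases no coordinate of the error. ∎

### A.4 Proof of Lemma 6

Constants in this proof may depend on $a$.

**Win counts.** Let item $i$ use the first round against each $j>i$, and the second round against each $j<i$. The statistics
$$b_i=h\sum_{j\ne i}\big(y_{ij}-\tfrac12\big)$$
are then independent. Their means are $\beta_i=h\sum_{j=1}^m(F(w_i-w_j)-\frac12)$, and both $|b_i|$ and $|\beta_i|$ are at most $1/(2h)$. Write $\xi_i=b_i-\beta_i$. Hoeffding's inequality and the bound $f(2)\ge a$ give
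$$\mathbb P(|\xi_i|>t)\le2e^{-2kt^2},\qquad|w_i-w_j|\le\frac ha\,|\beta_i-\beta_j|. \tag{6}$$

**Windows.** We use a stopping rule of Calderón–Zygmund type. Consider the dyadic intervals $I=[lr,(l+1)r)$, with $l\in\mathbb Z$ and length $r\in\{1,2,4,\dots\}$. Put
$$S_I=\{i:\ (l-1)r\le b_i<(l+2)r\},$$
and call $I$ *crowded* if $|S_I|\ge r^5$.

The unit interval containing $b_i$ is crowded, and crowded intervals have length at most $m^{1/5}$. For each item $i$, select the largest crowded interval containing $b_i$. Distinct selected intervals are disjoint, so their total length is at most $1/h+2m^{1/5}\le3/h$.

If $I$ is selected and has length $r$, then
$$\#\{j:\ |b_j-b_i|\le t\}\le(4t)^5\qquad\text{for all }i\in S_I\text{ and }t\ge r. \tag{7}$$
To see this, let $I'$ be the dyadic ancestor of $I$ with length in $[2t,4t)$. It is not crowded, and $S_{I'}$ contains every item counted in (7). Taking $t=3r$ shows that $|S_I|\asymp r^5$.

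**The estimate.** For each selected $I$, apply Lemma 5 to $S_I$, using the third round and $\ell=5rh/a$. Cut $[-\ell,\ell]$ into $O(r)$ cells of length $h$. Group the items with $b_i\in I$ according to the cell that contains their output. Over all selected intervals, this partitions the items into $O(1/h)$ groups.

Apply Lemma 5 to each group, using the fourth round and $\ell=3h$. Let $u$ collect the outputs, and let $V$ consist of the vectors that are constant on each group. Define
$$E_I=\sum_{Q}\|u_Q-(w_Q-\bar w_Q1)\|_2^2,$$
where $Q$ runs over the groups formed from $I$. Then $\mathrm{dist}(w,u+V)^2\le\sum_IE_I$.

Let $M_I=\max_{i\in S_I}|\xi_i|$. By (6), the diameter of $S_I$ is at most $(3r+2M_I)h/a$. Since $\|u\|_\infty\le3h$, we always have
$$E_I\lesssim r^5(r+M_I)^2h^2. \tag{8}$$

**Windows with $M_I\le r$.** Condition on the first two rounds. The set $S_I$ has diameter at most $5rh/a$, and $f(5rh/a)\gtrsim1/(hr^2)$. Since $|S_I|\asymp r^5$, Lemma 5 shows that all third-round errors on $S_I$ are at most $h$, except with probability $Cr^5e^{-ckr}$.

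When these errors are at most $h$, each group has diameter at most $3h$ and contributes $O(h^2/k)$ in expectation. Otherwise we use (8). The conditional expectation of $E_I$ is therefore at most a constant times
$$rh^2/k+r^{12}h^2e^{-ckr}\ \lesssim\ rh^2/k .$$
The lengths sum to at most $3/h$, so these windows contribute $O(h/k)$.

**Windows with $M_I>r$.** Charge $E_I$ to an item $i\in S_I$ with $|\xi_i|=M_I$. By (8), the charge is $O(h^2|\xi_i|^7)$. An item belongs to $S_I$ for three intervals of each length, and it can be charged only at lengths below $|\xi_i|$. Its total charge is thus $O(h^2|\xi_i|^8)$.

For every item $i$, define
$$\mathcal C_i=\{j:\lfloor\beta_j\rfloor=\lfloor\beta_i\rfloor\},\qquad N_i=\#\{j\in\mathcal C_i\setminus\{i\}:|\xi_j|\le1\}.$$
Suppose that $i$ is charged. Then $|\xi_i|>1$, and each $j$ counted by $N_i$ has $|b_j-b_i|\le2+|\xi_i|\le3|\xi_i|$. By (7), we have $1+N_i\le(12|\xi_i|)^5$. The sum of all charges is therefore at most
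$$Ch^2\sum_{i=1}^m\frac{|\xi_i|^{13}}{1+N_i}.$$

The sets $\mathcal C_i$ are deterministic, so $N_i$ is independent of $\xi_i$. By (6), we have $\mathbb E|\xi_i|^{13}\lesssim1/k$, and $N_i$ stochastically dominates a $\mathrm{Binomial}(|\mathcal C_i|-1,\frac12)$ variable. The latter fact gives $\mathbb E(1+N_i)^{-1}\le2/|\mathcal C_i|$. Finally, $\sum_i1/|\mathcal C_i|$ is the number of distinct sets $\mathcal C_i$, which is at most $1/h+2$. The expected sum of the charges is thus $O(h/k)$. ∎

### A.5 Proof of Lemma 7

Apply Lemma 5 to all items, using the first round and $\ell=2$, and call the output $\widetilde w$. Except with probability $2m\exp(-2kmf(2)^2\rho^2)$, we have $\|\widetilde w-w\|_\infty\le\rho$. Our final estimate will be projected onto $\mathcal W'$, so its loss is always at most $4m$. This accounts for the last term in the lemma. From now on, condition on a first round with $\|\widetilde w-w\|_\infty\le\rho$.

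Cut the line into cells of length $3\rho$. Call a pair *near* if $\widetilde w_i$ and $\widetilde w_j$ lie in the same or adjacent cells, and *far* otherwise. From the second round we construct observations
$$z_{ij}=G_{ij}(w_i-w_j)+\zeta_{ij}\qquad(i<j),$$
where each $G_{ij}$ is a known function whose slopes lie in $[1/A,1]$.

**Far pairs.** Put $\tau=|\widetilde w_i-\widetilde w_j|-2\rho$, which lies in $[\rho,2]$. Let $G_{ij}=F/f(\tau)$ on the interval of radius $2\rho$ around $\widetilde w_i-\widetilde w_j$, and continue it with slope one outside. The hypothesis on $f$ gives the required slopes, and the interval contains $w_i-w_j$. Put $z_{ij}=y_{ij}/f(\tau)$. These errors $\zeta_{ij}$ are independent and centered, with variance at most $1/(4kf(2)^2)$.

**Near pairs.** The items in two consecutive cells form a set $W$ of diameter at most $8\rho$. Apply Lemma 5 to each such $W$ with $\ell=8\rho$, obtaining $u^W$ with error $e^W$. Assign each near pair to one $W$ that contains it, and put $G_{ij}(t)=t$ and $z_{ij}=u_i^W-u_j^W$. Each item lies in two sets $W$, so
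$$\mathbb E\sum_{\text{near}}\zeta_{ij}^2\le\sum_W|W|\,\mathbb E\|e^W\|_2^2\le\frac m{2kf(8\rho)^2}.$$

**The fit.** Let $\widehat w$ minimize $\sum_{i<j}\int_0^{x_i-x_j}(G_{ij}(t)-z_{ij})\,dt$ over the centered vectors $x\in u+V$. We argue as in Céa's lemma for Galerkin methods.

Let $X$ be the map $x\mapsto(x_i-x_j)_{i<j}$, so that $\|Xx\|_2^2=m\|x\|_2^2$ for centered $x$. Let $G$ apply the functions $G_{ij}$ coordinatewise, and let $\Pi$ be the orthogonal projection onto $XV$. The point $w^\circ$ of $u+V$ nearest to $w$ is centered, because $1\in V$. Put $\theta=\widehat w-w^\circ\in V$. Stationarity gives $\langle G(X\widehat w)-z,X\theta\rangle=0$, and hence
$$\begin{aligned}A^{-1}\|X\theta\|_2^2&\le\langle G(X\widehat w)-G(Xw^\circ),X\theta\rangle\\&=\langle G(Xw)-G(Xw^\circ)+\zeta,X\theta\rangle\\&\le\big(\sqrt m\,\|w-w^\circ\|_2+\|\Pi\zeta\|_2\big)\|X\theta\|_2 .\end{aligned}$$
Thus $\|\widehat w-w\|_2\le(1+A)\|w-w^\circ\|_2+A\|\Pi\zeta\|_2/\sqrt m$. Splitting $\zeta$ into its far and near parts gives
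$$\mathbb E\|\Pi\zeta\|_2^2\le\frac{\dim V}{2kf(2)^2}+\frac m{kf(8\rho)^2}.$$
Projecting $\widehat w$ onto $\mathcal W'$ does not increase its error, and the lemma follows. ∎

### A.6 Proof of Lemma 8

We use the existence of expanders in the following form. There are universal constants $\Delta$ and $\lambda>0$ such that, for every $N\ge2$, some graph on $N$ vertices has maximum degree at most $\Delta$ and second smallest Laplacian eigenvalue at least $\lambda$. Random 4-regular graphs provide these for large $N$ (Friedman, 2008), and complete graphs cover the remaining sizes.

Put $C_0=24\Delta$, and set
$$s=\Big\lfloor\min\Big\{\frac d2,\frac n{C_0d}\Big\}\Big\rfloor,\qquad k=\Big\lfloor\frac n{C_0ds}\Big\rfloor,\qquad N=\Big\lfloor\frac ds\Big\rfloor .$$
Then $s,k\ge1$, $N\ge2$ and $sk\gtrsim n/d$. Divide the items into $N$ blocks with sizes between $s$ and $2s$, and place an expander on the blocks.

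For each edge of the expander, run six rounds on the union of its two blocks. The size of this union lies in $[2s,4s]\subseteq[D/C_0,2D]$. The total number of comparisons is at most $(\Delta N/2)\cdot6k\cdot8s^2\le n$.

Each edge yields an estimate of the centered scores on its union, with risk at most $\gamma/k$. Using one incident edge per block, we obtain the scores relative to their block means, with total risk at most $N\gamma/k$. Each edge also estimates the difference of its two block means, with mean squared error at most $2\gamma/(ks)$. Least squares on the expander recovers the vector of block means, up to a common shift, with risk at most $\Delta N\gamma/(\lambda ks)$.

Add the two parts and center the result. Each block has at most $2s$ items, so the risk is $O(N\gamma/k)=O(\gamma d^2/n)$. ∎

## Appendix B. Proof of Theorem 2

### B.1 Lower bound

If $p<1/D$, then (1) gives $\mathfrak M(F)\gtrsim d^2/n$, which suffices. Assume that $p\ge1/D$.

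A log-concave link with $p>0$ is Lipschitz on $[-\frac14,\frac14]$. For almost every $t\in[-\frac14,0]$, concavity gives
$$\frac{F'(t)}{F(t)}\le\frac{\log F(t)-\log F(-\frac12)}{t+\frac12}\le4\log\frac1p . \tag{9}$$
On this interval, $(\phi')^2=(F')^2/(4F(1-F))\le2\log(1/p)\,F'$. By symmetry,
$$J:=\int_{-1/4}^{1/4}(\phi')^2\le2\log\frac1p\le2\log D .$$
For a Thurstone link, the inequality $\Phi(-x)\le e^{-x^2/2}$ gives
$$1/\sigma\le\sqrt{8\log(1/p)}. \tag{10}$$
Since $\int_{\mathbb R}(\Phi')^2/(\Phi(1-\Phi))$ is finite, in this case $J\lesssim1/\sigma\lesssim\sqrt{\log D}$.

Now let all coordinates of $v$ be uniform on $[0,\frac14]$, and put $\delta=\frac18\sqrt{d/(n(1+J))}$. The Cauchy–Schwarz inequality gives $g(t)^2\le\delta\int_t^{t+\delta}(\phi')^2$. Hence $\int_0^{1/8}g(x-v_j)^2\,dx\le\delta^2J$, and so $\bar H_i^2\le8k_i\delta^2J$. It follows that
$$\frac1d\sum_i\bar H_i\le4\delta\sqrt{Jn/d}\le\frac12 .$$
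By (3) and (4), we obtain $\mathfrak M(F)\gtrsim d^2/(n(1+J))$. This proves both claims. ∎

### B.2 Upper bound

Put $\rho=8/(8+\log D)$. Take $\sigma=\rho$ for BTL and $\sigma=\sqrt\rho$ for Thurstone. In both cases,
$$f(8\sigma)\gtrsim1/\sigma,\qquad f(2)\gtrsim e^{-2/\rho}\gtrsim D^{-1/4},\qquad|(\log f)'|\le6/\rho\ \text{ on }[0,6].$$
We may thus apply (5) with $A=e^{24}$ and $h=\sigma$. For $m\asymp D$, the risk is at most a constant times
$$\frac\sigma k+\frac1{k\sigma\sqrt D}+D^2e^{-ck\rho^2\sqrt D}\ \lesssim\ \frac\sigma k .$$
Lemma 8 gives $\mathfrak M(F)\lesssim\sigma d^2/n$. The zero estimator again covers the case $n<C_0d$. ∎

## Appendix C. Proof of Theorem 3

### C.1 Lower bound

**Two clusters.** Let $v$ equal $x\in[\frac12,1]$ on $\lfloor d/2\rfloor$ fixed items and zero on the others, and put $w^*=v-\bar v1$. Any adaptive design can then be simulated from fair coins and $n$ independent $\mathrm{Bernoulli}(F(x))$ variables.

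Cut $[\frac12,1]$ into $N=1+\lfloor\pi\sqrt{np}\rfloor$ equal intervals. The total increase of $\phi$ over them is at most $\frac\pi2\sqrt p$, so on one of them it is at most $1/(2\sqrt n)$. The endpoints of that interval give laws within total variation $\frac12$. The corresponding score vectors have squared distance of order $d/N^2$. By (2),
$$\mathfrak M^{\rm ad}(F)\gtrsim\frac d{1+np}.$$
This proves the first claim. When $p<1/d$ it gives $\mathfrak M^{\rm ad}(F)\gtrsim d^2/n$, which implies the other two.

**A small cube.** Suppose that $\delta\in(0,1]$ satisfies
$$\kappa:=F(\delta)-\tfrac12\le\tfrac18\sqrt{d/n}. \tag{11}$$
Let $v$ be uniform on $\{0,\delta\}^d$, and let $v^{(i)}$ be $v$ with coordinate $i$ switched. The switch affects only comparisons involving $i$. For each of these, the Kullback–Leibler divergence is at most $\kappa^2/(\frac14-\kappa^2)\le5\kappa^2$. Each comparison involves two items, so the chain rule gives
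$$\sum_iD_{\rm KL}(P_v\|P_{v^{(i)}})\le10n\kappa^2\le d/6 .$$
By Pinsker's inequality, the average over $i$ of the total variation distances is below $\frac12$. Inequalities (2) and (3) now give $\mathfrak M^{\rm ad}(F)\gtrsim d\delta^2$.

Assume that $p\ge1/d$. For a log-concave link, (9) and symmetry give $F(\delta)-\frac12\le2\delta\log d$ for $\delta\le\frac14$. Hence (11) holds with $\delta=c\sqrt{d/n}/\log d$. For a Thurstone link, (10) shows that it holds with $\delta=c\sqrt{d/(n\log d)}$. ∎

### C.2 Upper bound over all links

In the rest of the paper, constants may depend on $\epsilon$. We may assume that $n$ is large, since the zero estimator suffices for bounded $n$. Note that $n/d\ge n^{\epsilon/2}$. Every estimate is finally centered and projected onto $\mathcal W_1$, so its loss is at most $4d$.

Fix an odd integer $q\ge8/\epsilon$, so that $d\le n^{1-4/q}$. Use the link
$$F(t)=\tfrac12+\tfrac14t^{1/q}\qquad(|t|\le2),$$
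continued as a constant on each side. Suppose that a pair with score difference $t$ is compared $m$ times, with winning fraction $y$. Then $4y-2$ has mean $t^{1/q}$ and variance at most $4/m$.

A *probe* is such an estimate with $m=m_0:=\lceil n^{3/q}\rceil$. By Hoeffding's inequality, its error is below $n^{-1/q}$ except with probability $2\exp(-n^{1/q}/8)$. We will make $O(d\log d)$ probes, which use at most $n/3$ comparisons. The event that any of them fails contributes $O(d/n)$ to the risk. We therefore condition on all probes being accurate.

**Sorting.** Run merge sort, answering each query by the sign of a probe. The answer is correct whenever the two scores differ by at least $1/n$. (This is the imprecise comparison model of Ajtai et al., 2016.) Label the items $0,\dots,d-1$ in output order.

By induction over the merges, consecutive items in the output were compared directly, and the earlier one was declared smaller. Hence $w^*_{i+1}\ge w^*_i-1/n$ for every $i$, and
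$$\sum_i|w^*_{i+1}-w^*_i|\le2+2d/n\le3. \tag{12}$$

**A tree of differences.** Say that $i\ge1$ has *level* $j=j(i)$ if $2^j$ is the largest power of two dividing $i$. Join $i$ to its parent $i-2^j$, and put $t_i=w^*_i-w^*_{i-2^j}$. This defines a tree rooted at $0$. The edge from $i$ to its parent lies on the root paths of at most $2^j$ items. Level $j$ has at most $d2^{-j}$ edges, and they span disjoint intervals of labels. By (12), the sum of $|t_i|$ over a level is at most $3$.

Probe each edge, obtaining $\widetilde s_i$, and put $\tau_i=(|\widetilde s_i|+n^{-1/q})^q$. Then $|t_i|\le\tau_i\lesssim|t_i|+1/n$, so the sum of $\tau_i$ over a level is $O(1)$. Define $\omega_i=2^{j(i)/2}\tau_i^{3/4}$ and $\Omega=\sum_i\omega_i$. Hölder's inequality gives
$$\Omega\lesssim\sum_{j:\,2^j<d}2^{j/2}(d2^{-j})^{1/4}\lesssim\sqrt d .$$

**Estimation.** Following Neyman's allocation rule, put $m_i=m_0+\lceil n\omega_i/(3q\Omega)\rceil$. Form $q$ independent estimates of $t_i^{1/q}$, each from $m_i$ fresh comparisons, and let $\widehat t_i$ be their product. This uses at most $qd(m_0+1)+n/3\le2n/3$ comparisons. Given the probes, the $\widehat t_i$ are independent and unbiased, with
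$$\mathrm{Var}(\widehat t_i)\le\Big(|t_i|^{2/q}+\frac4{m_i}\Big)^q-t_i^2\ \lesssim\ \frac{|t_i|^{2-2/q}}{m_i}+m_i^{-q}\ \lesssim\ \frac{\tau_i^{3/2}}{m_i}+n^{-3}.$$
Estimate $w_i^*-w_0^*$ by summing these estimates along the root path of $i$. The total mean squared error is at most
$$\sum_i2^{j(i)}\mathrm{Var}(\widehat t_i)\ \lesssim\ \sum_i\frac{\omega_i^2}{m_i}+\frac{d^2}{n^3}\ \lesssim\ \frac{\Omega^2}n+\frac{d^2}{n^3}\ \lesssim\ \frac dn .$$
This proves the first upper bound. ∎

### C.3 Upper bounds for BTL and Thurstone links

Put $\rho=8/(8+\epsilon\log d)$. Take $\sigma=\rho$ for BTL and $\sigma=\sqrt\rho$ for Thurstone, so that $f(2)\gtrsim d^{-\epsilon/4}$.

A score difference known to lie in $[-\ell,\ell]$ can be estimated by inverting $F$ at the winning fraction and clipping to that interval. The error is at most $1/f(\ell)$ times the error of the fraction. We use this estimate in three stages, each with a third of the budget.

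1. Compare every item with item 1, using $\lfloor n/(3d)\rfloor$ comparisons each. We have $(n/d)f(2)^2\gtrsim\sqrt{n/d}\ge n^{\epsilon/4}$. Hence all these differences are estimated to within $\sigma$, except with probability $2d\exp(-cn^{\epsilon/4}/\log^2n)$. The exceptional event contributes $O(d/n)$ to the risk. Group the items into cells of length $\sigma$, and choose a representative from each of the $M\lesssim1/\sigma$ nonempty cells.
2. Compare every item with its representative, using $\lfloor n/(3d)\rfloor$ comparisons each. These differences are at most $3\sigma$ in absolute value, so each mean squared error is $O(\sigma^2d/n)$.
3. Compare every representative with item 1, using $\lfloor n/(3M)\rfloor$ comparisons each. Each mean squared error is $O(d^{\epsilon/2}/(\sigma n))$, which is $O(\sigma^2d/n)$.

Adding the estimates from stages 2 and 3 gives total risk $O(\sigma^2d^2/n)$. This is $O(d^2/(n\log^2d))$ for BTL and $O(d^2/(n\log d))$ for Thurstone. ∎
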